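# Optimal eigenvalue condition numbers for randomized regularizations of singular matrix pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A singular $n\times n$ pencil of normal rank $n-k$ can be made regular by a random modification, projection, or augmentation that keeps its eigenvalues. Kressner and Plestenjak showed that the price is a random factor of order $k$ in the condition number of a simple eigenvalue. The tail of this factor has exponent 1 for real and exponent 2 for complex random matrices. We ask whether any other random affine regularization, of any size, does better. We prove that none reduces the typical factor, and that for complex pencils none improves the exponent 2. For real eigenvalues of real pencils, however, quaternionic projections have exponent 4. More generally, the best exponent of projections with real $m\times m$ blocks as entries is $\gcd(m,4)$ for $k\ge2$, and it is governed by the Radon–Hurwitz number of $m$ for $k=1$. A different construction reaches every exponent. The smallest real regularization with exponent $\phi\le k+1$ has size $2^{\phi/2+O(\log\phi)}(n-k)$.

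**Keywords.** Singular pencil · Eigenvalue condition number · Randomized numerical method · Quaternions · Radon–Hurwitz number · Pontryagin class

## 1 Introduction

This paper asks how well a random regularization of a singular pencil can preserve eigenvalue condition numbers. Let $P(\lambda)=A-\lambda B$ be an $n\times n$ pencil with normal rank
$$r:=\max_{\zeta\in\mathbb C}\operatorname{rank}P(\zeta)=n-k,\qquad k\ge1 .$$
Its finite eigenvalues are the points at which the rank drops below $r$. Hochstenbach, Mehl, and Plestenjak [7, 8] compute them from a regular pencil. They obtain it by adding a random pencil of rank $k$, by projecting onto random subspaces of dimension $r$, or by attaching a random border of width $k$.

Kressner and Plestenjak [10] determined the effect on a simple eigenvalue. Its condition number in the regular pencil is $1/(\theta\gamma)$, where $1/\gamma$ governs the weak condition number of Lotz and Noferini [12] and $\theta$ is random. For all three methods,
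$$\theta=\alpha\beta,\qquad \alpha^2,\beta^2\sim \mathrm{Beta}\Big(\frac\phi2,\frac{\phi k}2\Big)\ \text{ independent}. \tag{1}$$
Here $\phi=2$ for complex random matrices, and $\phi=1$ if the random matrices, the pencil, and the eigenvalue are real. Hence $\mathbb E\,\theta^2=(k+1)^{-2}$, and $\mathbb P(\theta\le t)$ decays like $t^\phi$ up to a logarithm. On this basis, complex random matrices are recommended in [10] even for real data.

Passing from $\mathbb R$ to $\mathbb C$ doubles both the real size of the problem and the exponent. Can this step be repeated? Is the doubling of the size necessary? Can some other method avoid the factor $k$? We answer these questions for all random affine maps that act on the matrices $P(\lambda)$, keep the eigenvalues, and are chosen independently of the pencil.

1. The value $\mathbb E\,\theta^2=(k+1)^{-2}$ cannot be improved. For complex pencils, neither can the exponent 2 (Theorem 9).
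2. For real eigenvalues of real pencils, the step can be repeated once: quaternionic projections satisfy (1) with $\phi=4$ (Proposition 5). If $k\ge2$, no projection over any real matrix algebra has a larger exponent, whatever the distribution of its entries. If $k=1$, the optimal exponent is a Radon–Hurwitz number, and for large enough algebras no randomness is needed (Theorem 12).
3. Regularizations that are not projections reach every exponent, and we determine the size they need up to a factor $5\phi$ (Corollary 10). In particular, no real regularization of size less than $2r$ has an exponent above 1.

**Related work.** The law (1) builds on the analysis of unstructured perturbations in [11, 12]. Our Lemma 3 and Proposition 5 are block versions of the argument in [10]. The triple $\mathbb R,\mathbb C,\mathbb H$ has been standard in random matrix theory since Dyson [3]. Shao [16] obtains the exponent 2 for a one-sided complex compression and observes experimentally that oversampling does not improve it. Randomized regularization is surveyed in [4]. We know of no earlier lower bound that holds for a class of such methods, and of no earlier regularization with an exponent above 2.

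Averaging over random inputs is the usual route to lower bounds for oblivious sketches; see, e.g., [14]. Topological obstructions were applied to eigenvalue crossings in [5]. Lemma 8 is in the spirit of Gromov's waist inequality [6], although we prove it directly.

**Outline.** Section 2 collects preliminaries. Section 3 defines the class of methods and presents the new constructions. Section 4 contains the upper and lower bounds, and Section 5 discusses their scope.

## 2 Preliminaries

### 2.1 Eigenvectors and condition numbers

Throughout, $\mathbb F\in\{\mathbb R,\mathbb C\}$, $k\ge1$, and $r=n-k\ge2$. An *input* is a pencil $P$ over $\mathbb F$ of normal rank $r$ together with a simple eigenvalue $\lambda_0\in\mathbb F$. For every input, $P(\lambda_0)$ has rank $r-1$. Its right and left null spaces have orthonormal bases $X=[X_1\ x]$ and $Y=[Y_1\ y]$ over $\mathbb F$ such that
$$Y^*BX=(y^*Bx)\,e_{k+1}e_{k+1}^T,\qquad y^*Bx\ne0; \tag{2}$$
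see [10, Sect. 2]. We put $\gamma=|y^*Bx|\,(1+|\lambda_0|^2)^{-1/2}$.

Now let $\widetilde P(\lambda)=\widetilde A-\lambda\widetilde B$ be a square pencil for which $\widetilde P(\lambda_0)$ is singular. Let $\widetilde X,\widetilde Y$ be orthonormal bases of the right and left null spaces of this matrix. We define
$$\theta=\frac{\sigma_{\min}(\widetilde Y^*\widetilde B\widetilde X)}{|y^*Bx|}. \tag{3}$$
If the nullity is $m$, the coefficient of $(\lambda-\lambda_0)^m$ in $\det\widetilde P(\lambda)$ is a nonzero multiple of $\det(\widetilde Y^*\widetilde B\widetilde X)$. Therefore $\theta>0$ if and only if $\widetilde P$ is regular and $\lambda_0$ is a semisimple eigenvalue of it. In that case $1/(\theta\gamma)$ is the absolute condition number of $\lambda_0$ in $\widetilde P$; see, e.g., [9]. For $m=1$, this $\theta$ is the ratio studied in [10].

### 2.2 Spaces of nonsingular matrices

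Write $m=2^{4i+j}\ell$ with $\ell$ odd and $0\le j\le3$. The *Radon–Hurwitz number* of $m$ is $\rho(m)=8i+2^j$. The existence part of the next result is due to Hurwitz and Radon, and the converse rests on Adams' theorem on vector fields on spheres [1].

**Theorem 1** ([2]). *A linear map $\Gamma:\mathbb R^\phi\to\mathbb R^{m\times m}$ with $\Gamma(z)$ invertible for all $z\neq0$ exists if and only if $\phi\le\rho(m)$. In that case it can be chosen such that*
$$\Gamma(z)^T\Gamma(z)=\|z\|_2^2\,I_m . \tag{4}$$

Let $m_\phi$ be the least $m$ with $\rho(m)\ge\phi$. Then
$$m_1,\dots,m_8=1,2,4,4,8,8,8,8,\qquad m_{\phi+8}=16m_\phi,$$
so $2^{\phi/2-1}\le m_\phi\le2^{(\phi+1)/2}$.

If $\phi\in\{1,2,4\}$ divides $m$, we identify $\mathbb R^\phi$ with $\mathbb K=\mathbb R,\mathbb C,\mathbb H$, respectively, and let $\Gamma(z)$ be left multiplication by $z$ on $\mathbb K^{m/\phi}$. This $\Gamma$ satisfies (4) and is multiplicative. For an array $\Omega$ with entries in $\mathbb R^\phi$, we write $\Gamma(\Omega)$ for the block matrix $[\Gamma(\omega_{ij})]$.

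## 3 Randomized methods based on the normal rank

### 3.1 Regularizations

**Definition 2.** A *regularization of size $N$* is a map
$$P(\lambda)\ \mapsto\ \widetilde P(\lambda)=L^*\big(P(\lambda)\otimes I_p\big)R+C-\lambda D, \tag{5}$$
where $L,R\in\mathbb F^{np\times N}$, $\|L\|_2,\|R\|_2\le1$, and $C,D\in\mathbb F^{N\times N}$. We require that $L^*(M\otimes I_p)R+C-\lambda D$ is singular for all $\lambda\in\mathbb F$ and all $M\in\mathbb F^{n\times n}$ of rank less than $r$. A *method* is a probability distribution on the regularizations with given $p$ and $N\ge r$.

The singularity requirement says that no eigenvalue is lost. Every linear map between matrix spaces has the form $M\mapsto L^*(M\otimes I_p)R$ for some $p$. The bounds on $L$ and $R$ only fix a scale, without which $\theta$ could be increased by multiplying $\widetilde P$ by a constant. The three methods of [7, 8] are covered with $p=1$.

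The *tail* of a method is
$$\pi(t)=\sup_{\text{inputs}}\mathbb P(\theta\le t).$$
Its *exponent* is the supremum of all $q$ such that $\pi(t)=O(t^q)$ as $t\to0$.

### 3.2 Projections of higher degree

Let $[U\ U_\perp]$ and $[V\ V_\perp]$ be unitary $nm\times nm$ matrices over $\mathbb F$, where $U$ and $V$ have $km$ columns. We call
$$\widetilde P(\lambda)=U_\perp^*\big(P(\lambda)\otimes I_m\big)V_\perp \tag{6}$$
a *projection of degree $m$*. It is a regularization of size $mr$. Degree one is the projection of [8]. In general, the scalar entries of the projecting matrices are replaced by elements of the algebra $\mathbb F^{m\times m}$. For instance, a complex projection of a real pencil, written in real arithmetic, has degree two.

**Lemma 3.** *Suppose that $V^*(X_1\otimes I_m)$ and $U^*(Y_1\otimes I_m)$ are invertible. Put*
$$a=-\big(V^*(X_1\otimes I_m)\big)^{-1}V^*(x\otimes I_m),\qquad \alpha=(I_m+a^*a)^{-1/2},$$
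*and define $b,\beta$ in the same way from $U,Y_1,y$. Then the pencil (6) has nullity $m$ at $\lambda_0$, and $\theta=\sigma_{\min}(\beta\alpha)$.*

*Proof.* A vector $\widetilde w$ is a null vector of $\widetilde P(\lambda_0)$ if and only if $w=V_\perp\widetilde w$ satisfies $(P(\lambda_0)\otimes I)w=Uc$ for some $c$. Multiplication by $(Y_1\otimes I)^*$ gives $c=0$. So $w$ ranges over $\operatorname{range}(X\otimes I)\cap\ker V^*$, and we may take
$$V_\perp\widetilde X=\big((X_1\otimes I)a+x\otimes I\big)\alpha .$$
The same argument applies on the left. By (2), $\widetilde Y^*\widetilde B\widetilde X=(y^*Bx)\beta\alpha$. ∎

---

**Algorithm 1: Projection of a real pencil with block entries.**

**Input:** A real pencil $P$, the number $k$, and integers $m,\phi$ such that either (i) $\phi\in\{1,2,4\}$ divides $m$, or (ii) $k=1$ and $\phi\le\rho(m)$.

1. Draw two $k\times n$ arrays $\Omega,\Psi$ whose entries are independent standard normal vectors in $\mathbb R^\phi$.
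2. Compute orthonormal bases $V_\perp$ of $\ker\Gamma(\Omega)$ and $U_\perp$ of $\ker\Gamma(\Psi)$.
3. Return the pencil (6).

---

For $m=\phi=4$ this is the *quaternionic projection*. Representing quaternions by complex $2\times2$ matrices turns it into a complex pencil of size $2r$.

### 3.3 A cascade of bordered pencils

The next construction is not a projection. It couples $\phi$ real projections so that a poor one among them does no harm. Let $\mathbb F=\mathbb R$ and $m=m_\phi$, and let $\Gamma$ satisfy (4).

For $\ell=1,\dots,\phi$, draw independently a real projection $P_\ell=A_\ell-\lambda B_\ell$ of $P$ (Algorithm 1 with both parameters equal to one) and two standard Gaussian matrices $\Omega_\ell,\Psi_\ell\in\mathbb R^{\phi\times r}$. We omit the index $\ell$ where possible. Define $m\times rm$ matrices $G,G',G_0$ by
$$G(z\otimes c)=\Gamma(\Omega z)c,\qquad G'(z\otimes c)=\Gamma(\Omega z)^Tc,\qquad G_0(z\otimes c)=(e_1^T\Omega z)\,c .$$
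Define $H,H',H_0$ in the same way from $\Psi$, and put $\mathbf P=P_\ell(\lambda)\otimes I_m$.

The unknowns are one vector $c\in\mathbb R^m$ and, for each $\ell$, vectors $w_1,w_2,w_3\in\mathbb R^{rm}$ and $s_1,s_2,s_3\in\mathbb R^m$. The *cascade* $\widetilde P(\lambda)$ is the matrix of the linear system
$$\begin{aligned}
\mathbf Pw_1-H^Ts_1&=0, &\qquad G'w_1-c&=0,\\
\mathbf Pw_2-H^Ts_2&=0, & Gw_2-G_0w_1&=0,\\
\mathbf Pw_3-H'^Ts_3+H_0^Ts_2&=0, & Gw_3&=0,
\end{aligned}\qquad(\ell=1,\dots,\phi) \tag{7}$$
together with the single block equation
$$\sum_{\ell=1}^\phi\Gamma(e_\ell)\,s_{3,\ell}=0. \tag{8}$$
It has the form (5), with $D=0$ and size $N=m+3\phi m(r+1)\le5\phi m r$.

Fix an input. By Lemma 3, $P_\ell(\lambda_0)$ almost surely has nullity one. Let $x_\ell,y_\ell$ be its unit null vectors, and let $\theta_\ell=|y_\ell^TB_\ell x_\ell|/|y^TBx|$. Put
$$u_\ell=\|\Omega_\ell x_\ell\|_2,\quad \xi_\ell=\frac{e_1^T\Omega_\ell x_\ell}{u_\ell},\qquad v_\ell=\|\Psi_\ell y_\ell\|_2,\quad \eta_\ell=\frac{e_1^T\Psi_\ell y_\ell}{v_\ell}.$$

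**Lemma 4.** *The cascade is a regularization. Almost surely,*
$$\theta^2=\sum_{\ell}\Big(\frac{\theta_\ell\xi_\ell\eta_\ell}{u_\ell v_\ell}\Big)^2\cdot\Big(1+\sum_\ell\frac{1+\xi_\ell^2}{u_\ell^2}\Big)^{-1}\Big(1+\sum_\ell\frac{1+\eta_\ell^2}{v_\ell^2}\Big)^{-1}. \tag{9}$$

*Proof.* Let $\lambda=\lambda_0$. By (4), for every $c$ a solution of (7) and (8) is
$$w_1=x_\ell\otimes\Gamma(\Omega x_\ell)^{-T}c,\qquad w_2=\frac{\xi_\ell}{u_\ell}\,x_\ell\otimes c,\qquad w_3=0,\qquad s_1=s_2=s_3=0 .$$
These formulas only need a null vector $x_\ell$ of $P_\ell(\lambda_0)$ with $\Omega_\ell x_\ell\ne0$. So if $P(\lambda_0)$ is replaced by any matrix of rank less than $r$, the determinant of the system vanishes for almost all $\Omega_1,\dots,\Omega_\phi$. By continuity it vanishes for all of them, and the cascade is a regularization.

For given $c$, the system (7) is block triangular. Its diagonal blocks are $\begin{bmatrix}\mathbf P&-H^T\\G&0\end{bmatrix}$, possibly with $G'$ in place of $G$ or $H'$ in place of $H$. Each block is invertible. Indeed, for a null vector $(w,s)$, multiplying the first row by $y_\ell^T\otimes I$ gives $s=0$. Then $w=x_\ell\otimes c'$ for some $c'$, and the second row gives $c'=0$. Hence the solutions above form the whole null space.

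The left null vectors are parametrized by the multiplier $z\in\mathbb R^m$ of (8). The multipliers of the three equations containing $\mathbf P$ are, in order,
$$0,\qquad \frac{\eta_\ell}{v_\ell}\,y_\ell\otimes\Gamma(e_\ell)^Tz,\qquad y_\ell\otimes\Gamma(\Psi y_\ell)^{-T}\Gamma(e_\ell)^Tz ,$$
and all other multipliers are zero.

The squared norms of the right and left null vectors are $\|c\|_2^2$ and $\|z\|_2^2$ times the last two brackets in (9). When the two vectors are paired through $\widetilde B$, only the middle stage contributes. The result is
$$z^T\Gamma(\zeta)c,\qquad \zeta_\ell=y_\ell^TB_\ell x_\ell\,\frac{\xi_\ell\eta_\ell}{u_\ell v_\ell}.$$
All singular values of $\Gamma(\zeta)$ equal $\|\zeta\|_2$, which proves (9). ∎

The constant term $C$ can be made arbitrarily small without changing $\theta$. It suffices to scale the equations in the right column of (7) and the unknowns $s_i$, since the null vectors vanish in these positions.

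## 4 Probabilistic analysis

### 4.1 Upper bounds on the left tail

**Proposition 5.** *For every real input, Algorithm 1 satisfies (1) with its parameter $\phi$. Put $\Lambda=1$ if $\phi=k=1$, and $\Lambda=2/(\phi\,\mathrm B(\phi/2,\phi k/2))$ otherwise. Then*
$$\pi(t)\le\tau(1-\ln\tau)\qquad\text{whenever }\ \tau:=\Lambda^2t^\phi\le1 . \tag{10}$$
*Here $\Lambda\le\sqrt k$ for $\phi=1$, $\Lambda=k$ for $\phi=2$, and $\Lambda=k(2k+1)$ for $\phi=4$.*

*Proof.* Since $X$ is real with orthonormal columns, $\Gamma(\Omega)(X\otimes I)=\Gamma(\Omega X)$, and $\Omega X=[\Omega_1\ \omega]$ is a $k\times(k+1)$ array of independent standard normal vectors. Almost surely $\Gamma(\Omega_1)$ is invertible. Then $\Gamma(\Omega)$ equals $V^T$ up to an invertible left factor, and $a=-\Gamma(\Omega_1)^{-1}\Gamma(\omega)$.

In case (i), $a=\Gamma(w)$ with $w=-\Omega_1^{-1}\omega\in\mathbb K^k$, so $a^Ta=\|w\|_2^2I$. Thus $\alpha$ is the identity times the modulus of the last entry of a unit null vector of $[\Omega_1\ \omega]$. The null line is invariant in distribution under the unitary group over $\mathbb K$. This modulus is therefore distributed like the length of a block of $\phi$ coordinates of a uniform unit vector in $\mathbb R^{\phi(k+1)}$, which is the law in (1).

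In case (ii), (4) shows that $\alpha^2$ is the identity times $\|\Omega_1\|_2^2/(\|\Omega_1\|_2^2+\|\omega\|_2^2)$. This ratio has the law $\mathrm{Beta}(\phi/2,\phi/2)$.

In both cases $\beta$ is an independent copy of $\alpha$. Identifying these matrices with scalars, we obtain (1) from Lemma 3.

If $\phi k\ge2$, the density of $\alpha^2$ at $s$ is at most $s^{\phi/2-1}/\mathrm B(\phi/2,\phi k/2)$. This gives
$$\mathbb P(\alpha\le s)\le\Lambda s^\phi. \tag{11}$$
For $\phi=k=1$, (11) follows from $\frac2\pi\arcsin s\le s$. So $\Lambda\alpha^\phi$ and $\Lambda\beta^\phi$ stochastically dominate independent uniform variables on $[0,1]$. The product of two such variables has distribution function $\tau(1-\ln\tau)$, which proves (10). The values of $\Lambda$ follow by evaluating the beta function; for $\phi=1$ we use the log-convexity of the gamma function. ∎

For example, let $k=4$ and $t=10^{-4}$. The bound (10) is about $2.1\cdot10^{-3}$ for real, $2.7\cdot10^{-6}$ for complex, and $4.0\cdot10^{-12}$ for quaternionic projections.

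**Proposition 6.** *Let $\mathbb F=\mathbb R$, $k=1$, and $\rho(m)\ge n$. There is a fixed projection of degree $m$ with $\theta=1/2$ for every input.*

*Proof.* Take $\Gamma$ on $\mathbb R^n$ satisfying (4), and put $U=V=n^{-1/2}[\Gamma(e_1)\ \cdots\ \Gamma(e_n)]^T$. Then $a=-\Gamma(X_1)^{-1}\Gamma(x)$ is orthogonal, and so is $b$. Hence $\alpha=\beta=2^{-1/2}I$. ∎

**Theorem 7.** *For every integer $\phi\ge1$ and every $0<q<\phi$, the cascade satisfies $\mathbb E\,\theta^{-q}\le C_{\phi,q}k^q$ for all real inputs. Hence $\pi(t)\le C_{\phi,q}(kt)^q$, and the exponent is at least $\phi$.*

*Proof.* Given the projections, the vectors $\Omega_\ell x_\ell$ and $\Psi_\ell y_\ell$ are independent standard normal vectors in $\mathbb R^\phi$. So all the variables $\theta_\ell,\xi_\ell,\eta_\ell,u_\ell,v_\ell$ are independent.

The first sum in (9) is at least the geometric mean of its terms. With $\sigma=q/\phi<1$, this yields
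$$\mathbb E\,\theta^{-q}\le\Big(\mathbb E\,\theta_1^{-\sigma}\,\big(\mathbb E|\xi_1|^{-\sigma}\big)^2\Big)^\phi\,\Big(\mathbb E\Big[\Big(1+2\sum_\ell u_\ell^{-2}\Big)^{q/2}\prod_\ell u_\ell^{\sigma}\Big]\Big)^2 .$$
By (11) for real projections, $\mathbb E\,\theta_1^{-\sigma}\le k^\sigma/(1-\sigma)^2$. The variable $\xi_1$ is a coordinate of a uniform unit vector in $\mathbb R^\phi$, so $\mathbb E|\xi_1|^{-\sigma}<\infty$. The variables $u_\ell$ are chi distributed with $\phi$ degrees of freedom and have finite moments of all orders greater than $-\phi$. So the last expectation is finite and depends only on $\phi$ and $q$. The tail bound follows from Markov's inequality. ∎

### 4.2 Preliminary results for the lower bounds

We shall fix a regularization and apply it to the following *random input*. Let $\lambda_0\in\mathbb F$ and the entries of $Z_L,Z_R\in\mathbb F^{n\times(r-1)}$ be independent standard normal variables. Given these, let $y\in\ker Z_L^*$ and $x\in\ker Z_R^*$ be independent uniform unit vectors. Put
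$$P(\lambda)=Z_L\operatorname{diag}\Big(1-\frac{\lambda-\lambda_0}{j}\Big)_{j=1}^{r-1}Z_R^*-(\lambda-\lambda_0)\,yx^* . \tag{12}$$
Almost surely, this pencil has normal rank $r$ and the $r$ simple eigenvalues $\lambda_0,\lambda_0+1,\dots,\lambda_0+r-1$. The notation agrees with (2), and $y^*Bx=1$. Moreover, $P(\lambda)X_1=0$ and $Y_1^*P(\lambda)=0$ for all $\lambda$.

Suppose that a bound on a probability or an expectation holds for this random input and every fixed regularization. By Fubini's theorem, for every method there is then an input for which the same bound holds.

Topology will provide inputs with $\theta=0$. The next lemma converts their presence into a probability bound with the correct dependence on the dimensions. Let $\mathcal G$ be the Grassmannian of $k_1$-dimensional subspaces $K$ of $\mathbb F^{k_1+k_2}$. We use the metric given by the Frobenius norm on the tangent spaces $\operatorname{Hom}(K,K^\perp)$. For $1\le i\le k_1$ and $1\le j\le k_2$, a *sub-Grassmannian of type $(i,j)$* is a set
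$$\mathcal C=\{K_0\oplus J:\ J\subset W,\ \dim J=i\},$$
where $\dim K_0=k_1-i$, $\dim W=i+j$, and $W\perp K_0$. Its real dimension is $\phi=ij\dim_{\mathbb R}\mathbb F$.

**Lemma 8.** *Let $f:\mathcal G\to[0,\infty)$ be 1-Lipschitz and have a zero on every sub-Grassmannian of type $(i,j)$. If $K$ is uniform in $\mathcal G$, then for all $s>0$,*
$$\mathbb P\big(f(K)\le s\big)\ge c_\phi\min\big\{1,\,s\sqrt{k_1k_2}\big\}^\phi ,$$
*where $c_\phi>0$ depends only on $\phi$.*

*Proof.* In this proof, $C$ denotes constants depending only on $\phi$. Put $q=2\phi$. Every $\mathcal C$ is isometric to the Grassmannian of $i$-planes in $\mathbb F^{i+j}$, and we give it the uniform probability measure. The Gagliardo–Nirenberg inequality [15], transferred to this compact manifold by a partition of unity, states that Lipschitz functions satisfy
$$\|h\|_\infty^2\le C\big(\|\nabla_{\mathcal C}h\|_q+\|h\|_q\big)\|h\|_q . \tag{13}$$
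We apply it to $h=\max\{s-f,0\}$. By assumption, $\|h\|_\infty=s$ on every $\mathcal C$.

Choose $\mathcal C$ uniformly at random, and then choose $K$ uniformly in $\mathcal C$. Then $K$ is uniform in $\mathcal G$. Given $K$, the tangent space of $\mathcal C$ at $K$ is $\operatorname{Hom}(J,J')$, where $J\subset K$ and $J'\subset K^\perp$ are independent uniform subspaces of dimensions $i$ and $j$.

By Rademacher's theorem, $h$ has a gradient $T$ at almost every $K$. It satisfies $\|T\|_F\le1$, and $T=0$ where $f>s$. The gradient along $\mathcal C$ has $ij$ entries of the form $v^*Tw$, with independent uniform unit vectors $v\in K^\perp$ and $w\in K$. A coordinate of a uniform unit vector in $\mathbb F^d$ has $L^q$ norm at most $C/\sqrt d$. Using this fact twice, together with Minkowski's inequality, we get $\mathbb E|v^*Tw|^q\le C(k_1k_2)^{-q/2}$.

Write $\delta=\mathbb P(f(K)\le s)$. Averaging over $\mathcal C$, we obtain
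$$\mathbb E\|\nabla_{\mathcal C}h\|_q^q\le C(k_1k_2)^{-q/2}\delta,\qquad \mathbb E\|h\|_q^q\le s^q\delta .$$
Now take expectations in (13) and apply Hölder's inequality. This gives
$$s^2\le C\big((k_1k_2)^{-1/2}+s\big)\,s\,\delta^{2/q}.$$
Since $2/q=1/\phi$, the claim follows. ∎

### 4.3 Lower bounds for arbitrary methods

**Theorem 9.** *Consider any method of size $N$, and put $\mu=\min\{N/r,k\}$.*

a) *There is an input with $\mathbb E\,\theta^2\le(k+1)^{-2}$.*

b) *If $\mathbb F=\mathbb C$, then $\pi(t)\ge c\min\{1,kt/\sqrt\mu\}^2$ with an absolute constant $c>0$.*

c) *If $\mathbb F=\mathbb R$, and $\phi$ is an integer with $1\le\phi\le k$ and $N<m_{\phi+1}r$, then $\pi(t)\ge c_\phi\min\{1,kt/\sqrt\mu\}^\phi$.*

*Proof.* Fix a regularization. Let $m\ge1$ be the smallest nullity of
$$T(Z_L,Z_R,\lambda)=L^*(Z_LZ_R^*\otimes I_p)R+C-\lambda D$$
over all arguments. The minors of $T$ are polynomials in the real coordinates of the arguments. Hence the nullity equals $m$ on an open set of full measure. Condition on a point $(Z_L,Z_R,\lambda_0)$ of this set. The matrix $\widetilde P(\lambda_0)=T(Z_L,Z_R,\lambda_0)$ and the bases $\widetilde X,\widetilde Y$ do not depend on $x$ or $y$.

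For small real $s$, the matrix $T(Z_L\operatorname{diag}(1-s/j),Z_R,\lambda_0+s)$ has constant nullity. Its null space therefore has a smooth basis, and differentiation at $s=0$ gives
$$\widetilde Y^*\Big(L^*\big(Z_L\operatorname{diag}(1/j)Z_R^*\otimes I_p\big)R+D\Big)\widetilde X=0 .$$
In (12) we have $B=Z_L\operatorname{diag}(1/j)Z_R^*+yx^*$. Consequently,
$$\theta=\sigma_{\min}\big(F(y)^*E(x)\big),\qquad E(x)=(x^*\otimes I_p)R\widetilde X,\quad F(y)=(y^*\otimes I_p)L\widetilde Y . \tag{14}$$
The matrices $R\widetilde X$ and $L\widetilde Y$ are contractions with $m$ columns, and $x,y$ are uniform in spaces of dimension $k+1$. Hence $\|E(x)\|_2,\|F(y)\|_2\le1$, and
$$\mathbb E\|E(x)\|_F^2\le\frac m{k+1},\qquad \mathbb E\|F(y)\|_F^2\le\frac m{k+1}. \tag{15}$$

a) The sum of the $m$ singular values of $F(y)^*E(x)$ is at most $\|F(y)\|_F\|E(x)\|_F$. So $\theta\le\|F(y)\|_F\|E(x)\|_F/m$. The claim follows from (15) and the independence of $x$ and $y$.

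b), c) The pencil $\widetilde P$ has nullity at least $m$ at each of the $r$ eigenvalues of (12). If $mr>N$, it is therefore singular, $\theta=0$, and there is nothing to prove. So assume $m\le N/r$. By (15), Markov's inequality, and $\|F(y)\|_2\le1$, we have
$$\|F(y)\|_2^2\le2\mu/k$$
with probability at least $1/2$.

Fix such a $y$. We may assume $F(y)\neq0$, since otherwise $\theta=0$. Then
$$f(x)=\sigma_{\min}\big(F(y)^*E(x)\big)/\|F(y)\|_2$$
is a 1-Lipschitz function on the projective space of $\ker Z_R^*\cong\mathbb F^{k+1}$.

For $\mathbb F=\mathbb C$, the determinant of $F(y)^*E(x)$ is a homogeneous polynomial of degree $m$ in $\bar x$. So $f$ has a zero on every complex projective line, that is, on every sub-Grassmannian of type $(1,1)$. For $\mathbb F=\mathbb R$, we have $m<m_{\phi+1}$, so $\rho(m)\le\phi$. By Theorem 1, $f$ has a zero on every sub-Grassmannian of type $(1,\phi)$.

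Finally, $f(x)\le t\sqrt{k/(2\mu)}$ implies $\theta\le t$. Lemma 8 with $k_1=1$ and $k_2=k$ completes the proof. ∎

By (1), the three methods of [7, 8] attain the bound in a) on every input. For complex pencils they also attain the exponent in b). For real pencils we obtain the following.

**Corollary 10.** *Let $\phi$ be an integer with $2\le\phi\le k+1$. Let $N_\phi$ be the smallest size of a real method with exponent at least $\phi$. Then*
$$m_\phi r\le N_\phi\le5\phi\,m_\phi r ,$$
*and $N_\phi=m_\phi r$ for $\phi\le4$. Every real method of size less than $m_\phi r$ has exponent at most $\phi-1$.*

*Proof.* The lower bound and the last statement are Theorem 9c) with $\phi-1$ in place of $\phi$. The upper bounds follow from Theorem 7 and Proposition 5. ∎

### 4.4 Lower bounds for projections

Theorem 9 leaves room for an octonionic projection of degree 8 and exponent 8. For $k=1$ this is Algorithm 1 in case (ii). For $k\ge2$, a second obstruction rules it out, and it does so for every degree.

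Let $\mathbb F=\mathbb R$, and fix $V\in\mathbb R^{nm\times km}$ with orthonormal columns. For a $k$-dimensional subspace $K\subset\mathbb R^n$ with orthonormal basis $X_1$, put
$$f(K)=\sigma_{\min}\big(V^T(X_1\otimes I_m)\big). \tag{16}$$
This value does not depend on the basis. The function $f$ is 1-Lipschitz, because along any path of subspaces the basis can be chosen so that $\|\dot X_1\|_F$ equals the speed.

**Lemma 11.** *The function (16) has a zero on every sub-Grassmannian*

a) *of type $(1,\rho(m))$, if $\rho(m)\le r$;*

b) *of type $(2,2)$, if $k\ge2$.*

*Proof.* Suppose that $f>0$ on a sub-Grassmannian of type $(i,j)$ given by $K_0$ and $W$. Then $V^T$ is injective on $K_0\otimes\mathbb R^m$. Let $\Pi:\mathbb R^{km}\to\mathbb R^{im}$ be a surjection with kernel $V^T(K_0\otimes\mathbb R^m)$. For every $i$-dimensional $J\subset W$, the map
$$\Pi V^T:\ J\otimes\mathbb R^m\to\mathbb R^{im} \tag{17}$$
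is an isomorphism.

a) The linear map $w\mapsto\Pi V^T(w\otimes I_m)$ sends every nonzero $w\in W$ to an invertible $m\times m$ matrix. Since $\dim W=\rho(m)+1$, this contradicts Theorem 1.

b) Let $\mathcal E$ be the tautological plane bundle over the Grassmannian of planes in $W\cong\mathbb R^4$. The maps (17) trivialize the sum of $m$ copies of $\mathcal E$. We show that this sum has a nonzero first Pontryagin class; see [13] for the standard facts used.

Pull $\mathcal E$ back to the quadric $\mathcal Q=\{[z]\in\mathbb{CP}^3:z^Tz=0\}$ along $[z]\mapsto\operatorname{span}\{\operatorname{Re}z,\operatorname{Im}z\}$. The complexification of the pullback is $\mathcal L\oplus\overline{\mathcal L}$, where $\mathcal L$ is the tautological line bundle on $\mathcal Q$. With $h=c_1(\mathcal L)$, the total Chern class of $m$ copies is
$$(1-h^2)^m=1-mh^2 .$$
But $\mathcal Q$ is a surface of degree two, so $\int_{\mathcal Q}h^2=2$. Hence $mh^2\ne0$, and the bundle is not trivial. ∎

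**Theorem 12.** *Let $\mathbb F=\mathbb R$ and $m\ge1$. Define*
$$\phi=\begin{cases}\gcd(m,4)&\text{if }k\ge2,\\ \rho(m)&\text{if }k=1\text{ and }\rho(m)<n.\end{cases}$$
*Every probability distribution on projections of degree $m$ satisfies*
$$\pi(t)\ge c_\phi\min\Big\{1,\frac{kt}{\sqrt{\min\{m,k\}}}\Big\}^\phi , \tag{18}$$
*while Algorithm 1 with these $m$ and $\phi$ satisfies (10). In particular, the optimal exponent is $\phi$. In the remaining case, $k=1$ and $\rho(m)\ge n$, a fixed projection achieves $\theta=1/2$ for all inputs.*

*Proof.* By Propositions 5 and 6, only (18) remains to be shown. Fix $U$ and $V$, use the random input (12), and put $\mu=\min\{m,k\}$ and $K=\operatorname{range}X_1$.

If $V^T(X_1\otimes I)$ or $U^T(Y_1\otimes I)$ is singular, then $\widetilde P(\lambda)$ has a right or left null vector that is independent of $\lambda$, and $\theta=0$. Otherwise Lemma 3 gives
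$$\theta\le\sigma_{\min}(\alpha)\,\|\beta\|_2 . \tag{19}$$
The right data $(K,x)$ and the left data $(\operatorname{range}Y_1,y)$ are independent, so we treat the two factors separately.

*The right factor.* Apply Lemma 11b) if $k\ge2$ and $4\mid m$. In all other cases $\phi=\rho(m)\le r$, and Lemma 11a) applies. In either case the sub-Grassmannians have dimension $\phi$. Since $K$ is uniform, Lemma 8 gives
$$\mathbb P\big(f(K)\le s\big)\ge c_\phi\min\{1,s\sqrt{kr}\}^\phi . \tag{20}$$

Condition on a subspace $K$ with $0<f:=f(K)\le s$. Choose a unit vector $v\in\operatorname{range}V$ with $\|v^T(X_1\otimes I)\|_2=f$. The definition of $a$ implies $v^T(X_1\otimes I)a=-v^T(x\otimes I)$. Therefore
$$\chi:=\|v^T(x\otimes I)\|_2^2\le f^2\|a\|_2^2 .$$
The vector $x$ is uniform on the unit sphere of $K^\perp\cong\mathbb R^r$, and $\chi$ is a positive semidefinite quadratic form in $x$. Its mean is $(1-f^2)/r$. Since $\mathbb E\,x_j^4\le3/r^2$ in any orthonormal coordinates on $K^\perp$, we also have $\mathbb E\chi^2\le3(\mathbb E\chi)^2$.

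By the Paley–Zygmund inequality, $\chi\ge(1-f^2)/(2r)$ with probability at least $1/12$. On this event,
$$\sigma_{\min}(\alpha)^{-2}=1+\|a\|_2^2\ge1+\frac{1-f^2}{2rf^2}\ge\frac1{2rs^2}.$$
Altogether, with probability at least $\frac1{12}\mathbb P(f(K)\le s)$, either $f(K)=0$ or $\sigma_{\min}(\alpha)\le s\sqrt{2r}$.

*The left factor.* Condition on $\operatorname{range}Y$, and consider $\mathcal S=\operatorname{range}(Y\otimes I)\cap\ker U^T$. Its dimension is at least $m$. If it exceeds $m$, then $\mathcal S$ meets $\operatorname{range}(Y_1\otimes I)$ nontrivially, and $U^T(Y_1\otimes I)$ is singular.

Otherwise let $S$ be an orthonormal basis of $\mathcal S$. Whenever $\beta$ is defined, it equals $(y^T\otimes I)S$ up to an orthogonal factor. Moreover, $\mathbb E\|(y^T\otimes I)S\|_F^2=m/(k+1)$ and $\|\beta\|_2\le1$. So with probability at least $1/2$, either $U^T(Y_1\otimes I)$ is singular or $\|\beta\|_2^2\le2\mu/k$.

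*Conclusion.* When both events occur, either $\theta=0$ or (19) applies, and in both cases $\theta\le2s\sqrt{\mu r/k}$. Choose $s$ so that this bound equals $t$. Then $s\sqrt{kr}=kt/(2\sqrt\mu)$, and (18) follows from (20). ∎

For $k\ge2$, (18) implies $\pi(t)\ge c\min\{1,k^2t^4\}$ with an absolute constant $c>0$, for every degree. For fixed $m$, the bounds (10) and (18) agree in their dependence on both $k$ and $t$, up to the logarithm.

**Summary.** No method has $\mathbb E\,\theta^2>(k+1)^{-2}$ on all inputs. The optimal exponents are as follows.

| Class of methods | Optimal exponent | Attained by |
|---|---|---|
| complex, any size | $2$ | complex projection |
| real, size $<2r$ | $1$ | real projection |
| real, size $<4r$, $k\ge2$ | $2$ | complex projection |
| real, size $<8r$, $k\ge4$ | $4$ | quaternionic projection |
| real projections of degree $m$, $k\ge2$ | $\gcd(m,4)$ | Algorithm 1(i) |
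| real projections of degree $m$, $k=1$, $\rho(m)<n$ | $\rho(m)$ | Algorithm 1(ii) |
| real projections of degree $m$, $k=1$, $\rho(m)\ge n$ | $\infty$ | Proposition 6 |
| real, any size | unbounded | cascade |

## 5 Conclusions

The methods of [7, 8] are optimal in mean square among all regularizations (5), and for complex pencils their tail exponent is optimal as well. For real eigenvalues of real pencils, the advantage of complex randomization found in [10] cannot be had without doubling the real size. One more doubling gives the exponent 4. For $k\ge2$, projections stop there, and for large $k$ each further unit of exponent multiplies the necessary size by about $\sqrt2$.

These results concern a single regular pencil, chosen independently of the data, that keeps the eigenvalues exactly. They do not restrict adaptive methods or the inexact perturbations of [11]. Nor do they restrict running a method several times and keeping the best-conditioned copy of each eigenvalue, which is the cheaper way to lower the failure probability when several solves are acceptable. We have not analyzed non-real eigenvalues under real methods. It remains open whether the factor $\phi$ in the upper bound of Corollary 10 is necessary.
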